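\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Fractional power feedback and uniform ensemble controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous families $(A(\theta),B(\theta))$ of continuous-time linear systems over a compact metric parameter space of any dimension. All members apply the same static feedback and receive the same open-loop input. We give an explicit nonlinear state feedback, depending only on the numbers of states and inputs, under which a family is uniformly ensemble controllable in any prescribed time if and only if its members are reachable and pairwise distinct. If the initial and terminal states are H\"older functions of the system matrices, accuracy $\e$ is attained with an input amplitude and a number of switchings polynomial in $1/\e$. In contrast, on a nontrivial connected parameter space and a fixed time horizon, any fixed linear gain $F(\theta)$ or $F(t)$ needs inputs exponential in a power of $1/\e$ for some Lipschitz targets. The criterion extends to output feedback for observable families. For one input and one output, the smoothed power law of exponent $\alpha$ has this universal property exactly if $0<\alpha<2$ and $\alpha\neq1$.
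\end{abstract}

\section{Introduction}

Ensemble control asks how far a whole family of systems can be steered by a controller that does not know which member it acts on, cf. \cite{brockett,li-khaneja}. For parameter-dependent linear systems the basic notion is uniform ensemble reachability. It requires that every continuous family of terminal states can be approximated, uniformly in the parameter, by means of one common input.

With open-loop inputs alone this property is very restrictive. If there are $m$ inputs, no $m+1$ members may share an eigenvalue, and the standard sufficient conditions concern one-dimensional parameter sets, cf. \cite{dirr}. Chen \cite{chen} proved that a real-analytic linear family is never uniformly ensemble reachable if its parameter space contains an open subset of $\R^d$ with $d\geq2$.

Sch\"onlein \cite{schoenlein} proposed to enlarge the class of reachable families by feedback. For pointwise reachable pairs with constant Kronecker indices over a Jordan arc he constructed a feedback transformation that yields uniform ensemble reachability. Sch\"onlein and Wirth \cite{wirth} showed that a gain $F(\theta)$ alone suffices for constant Hermite indices and suitable parameter sets in the plane. In both results the feedback depends on the parameter, so each member has to know its own value of $\theta$. The harder problem of finding a parameter-independent feedback is raised in \cite[Section~5]{schoenlein} and solved there for a class of harmonic oscillators. By Chen's theorem, constant linear gains cannot solve it in general.

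In this paper we solve the problem for continuous-time systems by allowing the feedback to be nonlinear. Fix $\kappa\neq0$ and pairwise distinct numbers $\alpha_{ij}\in(0,1)$, and let the $j$th component of the feedback be
\begin{align}\label{eq:explicit}
k_j(x)=\kappa\sum_{i=1}^n x_i\,(1+x_i^2)^{(\alpha_{ij}-1)/2},\qquad j=1,\dots,m.
\end{align}
This law is static, time-invariant and real-analytic, and its global Lipschitz constant tends to zero with $\kappa$. It uses no information about the family. We show that it makes every continuous family of pairwise distinct reachable pairs over a compact metric space uniformly ensemble controllable in any given time (Theorem~\ref{thm:state}). Both conditions are necessary for any parameter-independent state feedback. Nothing is assumed about spectra, indices or the dimension of the parameter space. The same holds for output feedback if the members are observable and have distinct transfer functions (Theorem~\ref{thm:output}). For one input and one output we determine all exponents that work (Theorem~\ref{thm:exponents}).

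The feedback also changes the cost of control. For H\"older data, the inputs grow only polynomially in the inverse accuracy. On a nontrivial connected parameter space and a fixed horizon, this is impossible for a fixed linear gain that depends either on the parameter or on time (Theorem~\ref{thm:linear}). Finally, for families of distinct reachable pairs, one modification of \eqref{eq:explicit} lets the common input approximate the time-$T$ map of any Lipschitz feedback law, even a time-varying and parameter-dependent one, on bounded sets of initial states (Theorem~\ref{thm:emulation}).

The proofs use large, short inputs to generate new directions of motion from the drift. This saturation technique goes back to Jurdjevic and Kupka \cite{jurdjevic}. It was developed for partial differential equations by Agrachev and Sarychev \cite{agrachev-sarychev}, and our version is closest to that of Glatt-Holtz, Herzog and Mattingly \cite{glatt}. Sontag and Sussmann \cite{sontag} derived controllability of recurrent networks from the behaviour of the nonlinearity at infinity. Lie bracket methods for drift-free ensembles are found in \cite{abs}. Sums of fractional powers are familiar as finite-time stabilizers \cite{bhat}, where their behaviour at the origin matters. Here they are useful for three other reasons. They are odd, their degrees separate them from each other and from the linear drift, and they are multiplicative. The last property ends the saturation after a fixed number of rounds, which leads to the polynomial bound.

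The paper is {\it organized} in four further sections. Section~\ref{sec:problem} fixes the setting and provides an approximation lemma. Section~\ref{sec:shifts} constructs inputs that translate the ensemble in short time. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:osci} returns to the harmonic oscillators.

\section{Setting, notation and an approximation lemma}\label{sec:problem}

Let $\p$ be a compact metric space. We write $C_{n,m}(\p)$ and $C_n(\p)$ for the spaces of continuous functions on $\p$ with values in $\R^{n\times m}$ and $\R^n$. The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|_\infty$. For $A\in C_{n,n}(\p)$, $B\in C_{n,m}(\p)$, $C\in C_{p,n}(\p)$ and a locally Lipschitz map $k\colon\R^p\to\R^m$ we consider
\begin{align}\label{eq:loop}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)\Big(k\big(C(\theta)x(t,\theta)\big)+u(t)\Big).
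\end{align}
State feedback is the case $C=I$. Complex pairs, as in \cite{schoenlein}, are covered by separating real and imaginary parts, which preserves reachability. The columns of $B$ are $b_j$, the rows of $C$ are $c_i$, and the drift is
\begin{align*}
V_\theta(x):=A(\theta)x+B(\theta)k(C(\theta)x).
\end{align*}
We denote by $\varphi(t,x_0,u)(\theta)$ the solution with initial value $x_0(\theta)$, where vectors are identified with constant functions. Every assertion about $\varphi(T,x_0,u)$ includes the existence of the solutions on $[0,T]$ for all $\theta$.

System \eqref{eq:loop} is \emph{uniformly ensemble reachable} if for all $f\in C_n(\p)$ and $\e>0$ there are $T>0$ and $u\in L^1([0,T],\R^m)$ with $\|\varphi(T,0,u)-f\|_\infty<\e$. It is \emph{uniformly ensemble controllable in time} $T$ if for all $x_0,f\in C_n(\p)$ and $\e>0$ there is $u\in L^1([0,T],\R^m)$ with
\begin{align}\label{eq:goal}
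\|\varphi(T,x_0,u)-f\|_\infty<\e .
\end{align}
The \emph{size} of a piecewise constant input is the larger of $\|u\|_\infty$ and its number of pieces.

{\it Problem statement}: Find one map $k$ that makes \eqref{eq:loop} uniformly ensemble controllable for as many families as possible, and bound the size of the inputs in terms of $\e$.

For $s\in\R$ and $\alpha>0$ put $[s]^\alpha:=\sgn(s)|s|^\alpha$. Note that $[st]^\alpha=[s]^\alpha[t]^\alpha$.

\begin{definition}\label{def:fractional}
A locally Lipschitz map $k\colon\R^p\to\R^m$ with $k(0)=0$ is a \emph{fractional feedback} if there are $\gamma\in[0,1)$, nonzero numbers $\kappa_{ij}$ and $mp$ pairwise distinct exponents $\alpha_{ij}\in(\gamma,\gamma+1]\setminus\{1\}$ such that
\begin{align*}
k_j(y)=\sum_{i=1}^p\kappa_{ij}[y_i]^{\alpha_{ij}}+O\big((1+|y|)^\gamma\big),\qquad y\in\R^p,\quad j=1,\dots,m.
\end{align*}
\end{definition}

The map \eqref{eq:explicit} is a fractional feedback with $\gamma=0$. The expansion restricts $k$ only at infinity. So on a prescribed bounded set a fractional feedback can be made to agree with any locally Lipschitz law that vanishes at the origin.

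We shall use the following two conditions.
\begin{enumerate}
\item[(N1)] Every pair $(A(\theta),B(\theta))$ is reachable.
\item[(D)] The transfer functions $C(\theta)(zI-A(\theta))^{-1}B(\theta)$, $\theta\in\p$, are pairwise distinct.
\end{enumerate}
Let $H\colon\p\to\R^{2nmp}$ be the vector whose entries are the Markov parameters $c_iA^lb_j$ with $0\leq l<2n$. These determine the transfer function. Hence (D) says that $H$ is injective, and in this case
\begin{align*}
d(\theta,\theta'):=|H(\theta)-H(\theta')|
\end{align*}
is a metric that induces the topology of $\p$. A \emph{H\"older set} is a uniformly bounded set of functions that are H\"older continuous with a common exponent and a common constant. For functions on $\p$, the terms H\"older and Lipschitz refer to $d$.

Throughout, $N\geq2$ is an accuracy parameter. A quantity is \emph{polynomially bounded} if its modulus is at most $N^q$, where $q$ depends neither on $N$ nor on the elements chosen from the sets under consideration. Constant factors can be absorbed into $q$. For bounded subsets $S,S'$ of a normed space we write $S'\prec S$ if for all $\xi\in S'$ and $N\geq2$ there are $\xi_1,\dots,\xi_r\in S$ and $s_1,\dots,s_r\in\R$ with
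\begin{align*}
\Big\|\xi-\sum_{i=1}^r s_i\xi_i\Big\|\leq\frac1N ,
\end{align*}
where $r$ and all $s_i$ are polynomially bounded. Bounded linear maps preserve this relation.

The next lemma is a quantitative case of the universal approximation theorem \cite{leshno}. We include a proof, which uses the convolution argument of Mhaskar and Micchelli \cite{mhaskar}.

\begin{lemma}\label{lem:ridge}
Let $Z\subset\R^\nu$ be compact and $\alpha\in(0,2)\setminus\{1\}$. Every H\"older set $G\subset C(Z)$ satisfies
\begin{align*}
G\prec\big\{z\mapsto[w\cdot z+w_0]^\alpha \,:\, |w|\leq1,\ |w_0|\leq1\big\}.
\end{align*}
\end{lemma}

\begin{proof}
Consider the fourth difference $\psi(s):=\sum_{l=0}^4(-1)^l\binom4l[s+l\pi]^\alpha$. It is $O((1+|s|)^{-2})$ and H\"older continuous on $\R$ with exponent $\alpha':=\min\{\alpha,1\}$. The Fourier transform of $[s]^\alpha$ is an odd homogeneous distribution, so away from the origin it equals $a\sgn(\omega)|\omega|^{-\alpha-1}$. Here $a\neq0$, because $[s]^\alpha$ is not a polynomial. Hence $\widehat\psi(1)=(1-e^{\mathrm i\pi})^4a\neq0$ and
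\begin{align*}
e^{\mathrm is}=\frac1{\widehat\psi(1)}\int_\R\psi(s-t)\,e^{\mathrm it}\,dt .
\end{align*}
Let $M\geq1$ and $|s|\leq M$. Restrict the integral to $|t|\leq2M$ and replace it by a Riemann sum with mesh of order $M^{-2/\alpha'}$. Each operation causes an error $O(1/M)$. Thus, on $[-M,M]$, the function $e^{\mathrm is}$ is within $O(1/M)$ of a combination of $O(M^{1+2/\alpha'})$ functions $[s-t]^\alpha$, with $t=O(M)$ and bounded coefficients.

Now let $g\in G$ and let $\lambda\leq1$ be the H\"older exponent. By McShane's extension and a cutoff, $g$ extends to a periodic function on $\R^\nu$, with a period and a H\"older bound independent of $g$. The product Fej\'er mean of order $J$ approximates it within $O(J^{-\lambda/2})$. This mean has $O(J^\nu)$ terms $e^{\mathrm i\omega\cdot z}$, with $|\omega|=O(J)$ and bounded coefficients. Apply the first paragraph to each term with $s=\omega\cdot z$ and take real parts. The total error is $O(J^{-\lambda/2}+J^\nu/M)$. It is at most $1/N$ if first $J$ and then $M$ are taken to be large fixed powers of $N$. Finally, by homogeneity, $[\omega\cdot z-t]^\alpha$ is a polynomially bounded multiple of a function $[w\cdot z+w_0]^\alpha$ with $|w|,|w_0|\leq1$.
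\end{proof}

\section{Fast translations of parameter-dependent systems}\label{sec:shifts}

In this section $k$ is a fractional feedback and $(A,B,C)$ is arbitrary. We construct inputs that add a prescribed function of the parameter to the state.

\begin{definition}
Let $\xi\in C_n(\p)$. A piecewise constant input $u$ on $[0,\tau]$ is an \emph{$N$-shift by} $\xi$ if $\tau\leq1/N$ and
\begin{align*}
|\varphi(\tau,x,u)(\theta)-x-\xi(\theta)|\leq\tfrac1N\qquad\text{for all }\theta\in\p\text{ and }|x|\leq N .
\end{align*}
A bounded set $S\subset C_n(\p)$ is \emph{cheap} if there is $q$ such that for all $N\geq2$, $\xi\in S$ and $|s|\leq N$ there is an $N$-shift by $s\xi$ of size at most $N^q$.
\end{definition}

Subsets and finite unions of cheap sets are cheap.

\begin{lemma}\label{lem:cheap}
\begin{enumerate}
\item[(a)] The set $\{b_1,\dots,b_m\}$ is cheap.
\item[(b)] If $S$ is cheap and $S'\prec S$, then $S'$ is cheap.
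\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the constant input $(s/\tau)\ee_j$ on $[0,\tau]$, where $\ee_j$ is the $j$th unit vector. Then $z(t):=x(t)-x(0)-(t/\tau)s\,b_j(\theta)$ satisfies $z(0)=0$ and $\dot z=V_\theta(x(t))$. The drift grows at most quadratically. So there is a constant $\Lambda\geq1$ such that $|\dot z|\leq\Lambda N^2$ as long as $|z|\leq1$. It suffices to take $\tau=(\Lambda N^3)^{-1}$.

(b) Let $\xi\in S'$ and $|s|\leq N$. Choose $\xi'=\sum_{i=1}^rs_i\xi_i$ within $1/(2N^2)$ of $\xi$, with $\xi_i\in S$ and polynomially bounded $r$ and $s_i$. Put
\begin{align*}
M:=2rN+N\sum_{i=1}^r|s_i|\,(1+\|\xi_i\|_\infty)
\end{align*}
and concatenate $M$-shifts by $ss_1\xi_1,\dots,ss_r\xi_r$. If the initial state has norm at most $N$, each of them starts at a state of norm at most $M$. The total duration and the total error are at most $r/M\leq1/(2N)$. Since $\|s\xi'-s\xi\|_\infty\leq1/(2N)$, the result is an $N$-shift by $s\xi$. Its size is at most $rM^q$.
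\end{proof}

The key fact is that each homogeneous part of the drift can be isolated at polynomial cost.

\begin{proposition}\label{prop:saturation}
If $S$ is cheap, then so are the sets
\begin{align*}
\{A\xi:\xi\in S\}\qquad\text{and}\qquad\{b_j[c_i\xi]^{\alpha_{ij}}:\xi\in S\},\quad 1\leq i\leq p,\ 1\leq j\leq m.
\end{align*}
\end{proposition}

\begin{proof}
We may assume $S=-S$. The proof has three steps.

\medskip
{\it Step 1: Expansion of the drift.}
The $L:=mp+1$ maps $\xi\mapsto A\xi$ and $\xi\mapsto\kappa_{ij}b_j[c_i\xi]^{\alpha_{ij}}$ are odd and positively homogeneous of distinct degrees. Denote them by $h_1,\dots,h_L$, ordered so that the degrees satisfy
\begin{align*}
2>\beta_1>\dots>\beta_L>\beta_{L+1}:=\gamma\geq0 .
\end{align*}
Let $\mu$ be a common bound for $\|\xi\|_\infty$ and all $\|h_i(\xi)\|_\infty$ on $S$. For real $a,b$ one has
\begin{align*}
\big|[a+b]^\alpha-[a]^\alpha\big|\leq
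\begin{cases}
2|b|^\alpha&\text{if }0<\alpha<1,\\
\alpha(|a|+|b|)^{\alpha-1}|b|&\text{if }\alpha>1.
\end{cases}
\end{align*}
Since $\alpha_{ij}-1\leq\gamma$, Definition~\ref{def:fractional} gives
\begin{align*}
V_\theta(R\xi(\theta)+z)=\sum_{i=1}^LR^{\beta_i}h_i(\xi)(\theta)+O\big(R^\gamma(1+|z|)^2\big),
\end{align*}
uniformly in $R\geq1$, $\xi\in S$, $\theta\in\p$ and $z\in\R^n$. Hence there is a constant $\Lambda\geq1$ such that, for $|z|\leq(\mu+3)N$ and $1\leq l\leq L$,
\begin{align}
|V_\theta(R\xi(\theta)+z)|&\leq\Lambda N^2R^2,\label{eq:speed}\\
\Big|V_\theta(R\xi(\theta)+z)-\sum_{i\leq l}R^{\beta_i}h_i(\xi)(\theta)\Big|&\leq\Lambda N^2R^{\beta_{l+1}}.\label{eq:expansion}
\end{align}

{\it Step 2: One cycle.}
We show by induction on $l$ that $h_l(S)$ is cheap. Assume this for all smaller indices, and let $\xi\in S$ and $|s|\leq N$. Since $h_l$ is odd, we may assume $s\geq0$. Put
\begin{gather*}
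R:=(2\Lambda N^4)^{1/(\beta_l-\beta_{l+1})},\qquad r:=\lceil\Lambda N^3R^2\rceil,\qquad\tau:=\frac{s}{rR^{\beta_l}},\\
M:=2Nr(L+1)+(\mu+3)(N+R+L).
\end{gather*}
The numbers $R$, $r$ and $M$ are polynomially bounded, and $\tau\Lambda N^2R^2\leq1$. A \emph{cycle} is the concatenation of
\begin{enumerate}
\item[(1)] an $M$-shift by $R\xi$,
\item[(2)] the zero input for time $\tau$,
\item[(3)] an $M$-shift by $-R\xi$,
\item[(4)] $M$-shifts by $-\tau R^{\beta_i}h_i(\xi)$ for $i=1,\dots,l-1$.
\end{enumerate}
Because $R\leq M$ and $\tau R^{\beta_i}\leq1$, all these shifts exist with polynomially bounded size. There are at most $L+1$ of them.

Start the cycle at a state $x$ with $|x|\leq(\mu+2)N$. In phase (2) write the state as $R\xi(\theta)+z(t)$. Initially $|z-x|\leq1/M$, and by \eqref{eq:speed} the point $z$ moves by at most $1$. So the solution exists and $|z|<(\mu+3)N$ throughout this phase. It follows that every shift starts at a state of norm at most
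\begin{align*}
(\mu+3)N+\mu R+(\mu+1)L\leq M .
\end{align*}
Now integrate \eqref{eq:expansion} over phase (2). The terms with $i<l$ are cancelled in phase (4), and $\tau R^{\beta_l}=s/r$. Thus the cycle ends at $x+\frac sr h_l(\xi)(\theta)$, up to an error of at most
\begin{align}\label{eq:cycle}
\tau\Lambda N^2R^{\beta_{l+1}}+\frac{L+1}{M}\leq\frac1{2Nr}+\frac1{2Nr}=\frac1{Nr}.
\end{align}
The left-hand side of \eqref{eq:cycle} also bounds the duration of the cycle.

\medskip
{\it Step 3: Repetition.}
Start at $|x|\leq N$ and run the cycle $r$ times. By \eqref{eq:cycle} and induction, each cycle starts at a state of norm at most $N+\mu N+1\leq(\mu+2)N$, so Step~2 applies. We obtain an $N$-shift by $sh_l(\xi)$ of polynomially bounded size. This completes the induction on $l$. The factors $\kappa_{ij}$ are removed by Lemma~\ref{lem:cheap}~(b).
\end{proof}

\section{Main results}\label{sec:main}

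We first treat output feedback, from which the result for state feedback will follow.

\begin{theorem}\label{thm:output}
Let $k$ be a fractional feedback and let every pair $(C(\theta),A(\theta))$ be observable. Then the following are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:loop} is uniformly ensemble controllable in every time $T>0$.
\item[(ii)] System \eqref{eq:loop} is uniformly ensemble reachable.
\item[(iii)] Conditions {\rm(N1)} and {\rm(D)} hold.
\end{enumerate}
Suppose that these statements hold and that $A$ and $B$ are H\"older continuous. Then for every $T>0$ and every H\"older set $S\subset C_n(\p)$ there is $q$ such that, for all $x_0,f\in S$ and $0<\e\leq\frac12$, inequality \eqref{eq:goal} is achieved by a piecewise constant input of size at most $\e^{-q}$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). A solution starting at zero stays in the reachable subspace of $(A(\theta),B(\theta))$, which gives (N1). Suppose that $\theta\neq\theta'$ have the same transfer function. Both realizations are minimal, so they are related by a change of coordinates $Q$. By uniqueness of solutions, $\varphi(t,0,u)(\theta')=Q\varphi(t,0,u)(\theta)$ for all $t$ and $u$. Then no $f$ with $f(\theta)=0\neq f(\theta')$ can be approximated. This proves (D).

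Now assume (iii). Then $H$ is injective. It also vanishes nowhere, since a minimal system of order $n\geq1$ has a nonzero transfer function. We prove (i) and the bound on the size in five steps.

\medskip
{\it Step 1: Coordinates on the parameter space.}
For $j=1,\dots,m$ let $\zeta_j\colon\p\to\R^{2nmp}$ be obtained from $H$ by replacing each entry $c_iA^lb_{j'}$ by $[c_iA^lb_{j'}]^{\alpha_{ij}}$. The map $[\,\cdot\,]^\alpha$ and its inverse $[\,\cdot\,]^{1/\alpha}$ are H\"older continuous on bounded sets. Hence $\zeta_j$ is injective and vanishes nowhere, and both $\zeta_j$ and its inverse are H\"older continuous.

By Lemma~\ref{lem:cheap}~(a) and Proposition~\ref{prop:saturation}, the functions $A^lb_{j'}$ with $l<2n$ form a cheap set. One more application of Proposition~\ref{prop:saturation} shows the same for the products of $b_j$ with the entries of $\zeta_j$. By Lemma~\ref{lem:cheap}~(b), the sets
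\begin{align*}
S_j:=\{(w\cdot\zeta_j+w_0)\,b_j:|w|\leq1,\ |w_0|\leq1\}
\end{align*}
are cheap.

\medskip
{\it Step 2: A second pass through the feedback.}
Fix $j$ and an entry $\eta=c_iA^lb_{j'}$ of $H$, and write $\alpha=\alpha_{ij}$. Multiply $S_{j'}$ by $A^l$ and then apply $\xi\mapsto b_j[c_i\xi]^\alpha$. By Proposition~\ref{prop:saturation} the resulting set is cheap. By multiplicativity it consists of the functions
\begin{align*}
b_j\big[\eta\,(w\cdot\zeta_{j'}+w_0)\big]^\alpha=b_j\,[\eta]^\alpha\,[w\cdot\zeta_{j'}+w_0]^\alpha,\qquad|w|\leq1,\ |w_0|\leq1 .
\end{align*}
Let $G$ be a H\"older set of scalar functions on $\p$. Then $\{g\circ\zeta_{j'}^{-1}:g\in G\}$ is a H\"older set on $Z=\zeta_{j'}(\p)$. By Lemma~\ref{lem:ridge} and Lemma~\ref{lem:cheap}~(b), the set $\{b_j[\eta]^\alpha g:g\in G\}$ is cheap.

\medskip
{\it Step 3: Removing the weights.}
The weights $[\eta]^\alpha$ in Step~2 are exactly the entries $\zeta_{j,r}$ of $\zeta_j$. We have
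\begin{align*}
b_j\,g=\sum_r b_j\,\zeta_{j,r}\,\frac{\zeta_{j,r}\,g}{|\zeta_j|^2},
\end{align*}
and the fractions form a H\"older set as $g$ runs through $G$. Hence $\{b_jg:g\in G\}$ is cheap. By Proposition~\ref{prop:saturation} and Lemma~\ref{lem:cheap}~(b), so is the set of all sums
\begin{align}\label{eq:sums}
\sum_{l=0}^{n-1}\sum_{j=1}^mA^lb_j\,g_{lj},\qquad g_{lj}\in G .
\end{align}

{\it Step 4: All translations.}
Let $W=\begin{pmatrix}B&AB&\cdots&A^{n-1}B\end{pmatrix}$. By (N1), every $f\in C_n(\p)$ is a sum as in \eqref{eq:sums} with the continuous coefficients $(g_{lj})=W^\top(WW^\top)^{-1}f$. These are uniform limits of Lipschitz functions. Consequently,
\begin{align}\label{eq:allshifts}
\text{for every $f\in C_n(\p)$ and every $N\geq2$ there is an $N$-shift by $f$.}
\end{align}
If $A$ and $B$ are H\"older continuous and $f$ runs through a H\"older set $S$, then the coefficients themselves form a H\"older set. In this case $S$ is cheap.

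\medskip
{\it Step 5: The prescribed time.}
Since $k$ is locally Lipschitz and $k(0)=0$, there is $\Lambda$ with $|V_\theta(x)|\leq\Lambda|x|$ for $|x|\leq1$. For $\e\leq\frac12$ put
\begin{align*}
N:=\max\{\|x_0\|_\infty,\ 2/T,\ (2+e^{\Lambda T})/\e\}.
\end{align*}
Begin the interval $[0,T]$ with an $N$-shift by $-x_0$, end it with an $N$-shift by $f$, and use the zero input in between. After the first shift the state has norm at most $1/N$. By Gronwall's inequality its norm stays below $e^{\Lambda T}/N<1$ until the second shift begins. The final error is at most $(1+e^{\Lambda T})/N<\e$. This proves (i). If $x_0$ and $f$ lie in a cheap set, then $N=O(1/\e)$ and the size of the input is bounded by a fixed power of $1/\e$.
\end{proof}

The proof that (ii) implies (iii) works for every locally Lipschitz $k$. So, among observable families, a single fractional feedback succeeds whenever any such feedback does. For state feedback the conditions simplify.

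\begin{theorem}\label{thm:state}
Let $C=I$ and let $k$ be a fractional feedback, for instance \eqref{eq:explicit}. Then \eqref{eq:loop} is uniformly ensemble controllable in every time $T>0$ if and only if the pairs $(A(\theta),B(\theta))$, $\theta\in\p$, are reachable and pairwise distinct.

In this case $d$ is equivalent to the metric $|A(\theta)-A(\theta')|+|B(\theta)-B(\theta')|$. For every $T>0$ and every H\"older set $S\subset C_n(\p)$ there is $q$ such that, for all $x_0,f\in S$ and $0<\e\leq\frac12$, an input of size at most $\e^{-q}$ achieves \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:output}. Assume (N1), and let a prime denote evaluation at $\theta'$ instead of $\theta$. With $W$ as above,
\begin{align*}
(A-A')W=(AW-A'W')+A'(W'-W).
\end{align*}
The entries of $B$, $W$ and $AW$ are entries of $H$, and $W$ has a right inverse that is bounded on $\p$. Hence $|A-A'|+|B-B'|=O(d(\theta,\theta'))$. The reverse estimate holds because $H$ is a polynomial in $(A,B)$. So distinct pairs satisfy (D), the functions $A$ and $B$ are Lipschitz, and Theorem~\ref{thm:output} applies.
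\end{proof}

In particular, $\p$ may be any compact set of reachable pairs, so that all entries of $A$ and $B$ vary independently.

Next we show that the range of exponents is sharp for one input and one output. For example, cubic feedback fails.

\begin{theorem}\label{thm:exponents}
Let $m=p=1$, $\kappa\neq0$, $\alpha\in\R$ and $k(y)=\kappa\,y(1+y^2)^{(\alpha-1)/2}$. Then \eqref{eq:loop} is uniformly ensemble reachable for all pointwise observable families satisfying {\rm(N1)} and {\rm(D)} if and only if $0<\alpha<2$ and $\alpha\neq1$.
\end{theorem}

\begin{proof}
For $\alpha\in(0,2)\setminus\{1\}$ the difference $k(y)-\kappa[y]^\alpha$ is bounded. Thus $k$ is a fractional feedback with $\gamma=\max\{0,\alpha-1\}$, and Theorem~\ref{thm:output} applies.

For each remaining $\alpha$ we give a counterexample consisting of two scalar pairs $(A,B)$ with $C=1$. Their states $x_1,x_2$ start at zero. After rescaling $B$ and $u$ we may assume $k=-\phi$, where $\phi(y)=y(1+y^2)^{(\alpha-1)/2}$.

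If $\alpha\leq0$, take $(-1,1)$ and $(-1,2)$. Since $|\phi|\leq1$, the function $z=2x_1-x_2$ satisfies $|\dot z+z|\leq4$. Hence $|z|\leq4$ at all times.

If $\alpha=1$, take $(1,1)$ and $(2,2)$. Then $\dot x_1=u$ and $\dot x_2=2u$, so $x_2=2x_1$.

If $\alpha\geq2$, take $(-1,1)$ and $(0,1)$. Then $z=x_1-x_2$ satisfies $\dot z=-x_1-(\phi(x_1)-\phi(x_2))$. We have $\phi'(y)\geq(1+y^2)^{1/2}>\frac12(1+|y|)$. Whenever $z=4$, it follows that
\begin{align*}
\phi(x_1)-\phi(x_2)>\frac12\int_{x_1-4}^{x_1}(1+|y|)\,dy\geq2+2|x_1-2|\geq|x_1|,
\end{align*}
and so $\dot z<0$. Hence $z\leq4$ at all times.
\end{proof}

The following result shows that the polynomial bound separates fractional feedback from linear feedback. It covers the gains $F(\theta)$ of \cite{schoenlein,wirth} as well as time-varying gains $F(t)$. The proof is a width argument, cf. \cite{pinkus}.

\begin{theorem}\label{thm:linear}
Let $\p$ be connected with more than one point, assume {\rm(D)} and fix $T>0$. In \eqref{eq:loop} replace $k(C(\theta)x)$ by $F(t,\theta)x$, where $F(t,\theta)=\sum_i\sigma_i(t)F_i(\theta)$ is a fixed finite sum with $\sigma_i\in L^1([0,T])$ and $F_i\in C_{m,n}(\p)$. Then there is $\nu\geq1$ with the following property. For every sufficiently small $\e>0$ there is $f\in C_n(\p)$, with norm and Lipschitz constant at most $1$, such that
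\begin{align*}
\|\varphi(T,0,u)-f\|_\infty<\e\qquad\text{implies}\qquad\|u\|_{L^1}\geq\exp\big(\e^{-1/\nu}\big).
\end{align*}
If $F$ does not depend on $t$, one can take $\nu=1$.
\end{theorem}

\begin{proof}
{\it Step 1: The terminal states are close to a small subspace.}
In the variation of constants formula keep only the terms of order less than $J$ of the Peano--Baker series. For $J\geq1$ this changes $\varphi(T,0,u)$ by at most $\Lambda^J\|u\|_{L^1}/J!$, where $\Lambda$ is a constant. The first component of the truncated expression is a polynomial of degree at most $J$ in the entries of $A$, $B$ and the $BF_i$. Let $\nu$ be the number of these entries. Then this component lies in a space $E_J\subset C(\p)$, independent of $u$, with
\begin{align*}
\dim E_J\leq m(J+1)^\nu .
\end{align*}
If $F$ does not depend on $t$, take instead the span of the first components of $(A+BF)^lb_j$, $l<J$. Then the bound holds with $\nu=1$.

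\medskip
{\it Step 2: Choice of the target.}
Let $r:=\lfloor\operatorname{diam}(\p,d)/(4\e)\rfloor$. By connectedness, the distance from an endpoint of a diameter takes all values up to $\operatorname{diam}(\p,d)$. So there are points $\theta_1,\dots,\theta_r$ with mutual distances at least $4\e$. For every choice of signs, the function
\begin{align}\label{eq:bumps}
g=\sum_{i=1}^r\pm\max\{0,\,2\e-d(\cdot,\theta_i)\}
\end{align}
has Lipschitz constant at most $1$ and norm $2\e$. Let $J$ be maximal with $m(J+1)^\nu<r$. There are numbers $a_i$ with $\sum_i|a_i|=1$ such that $\sum_ia_iv(\theta_i)=0$ for all $v\in E_J$. Choose the signs in \eqref{eq:bumps} to be those of the $a_i$. Then
\begin{align*}
\|g-v\|_\infty\geq\sum_ia_i(g-v)(\theta_i)=2\e\qquad\text{for all }v\in E_J .
\end{align*}
Put $f=g\ee_1$. By Step~1, accuracy $\e$ requires $\|u\|_{L^1}\geq\e\,J!\,\Lambda^{-J}$. Since $J$ is of order $\e^{-1/\nu}$, Stirling's formula gives the claim.
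\end{proof}

\begin{remark}
On such a parameter space, polynomial growth of the size cannot be avoided by any globally Lipschitz $k$. Indeed, $u\mapsto\varphi(T,0,u)$ is then Lipschitz on $L^1$. Inputs that achieve accuracy $\e$ for the $2^r$ targets given by \eqref{eq:bumps} are therefore $c\e$-separated in $L^1$, for some $c>0$. Rounding values and switching times shows that at most $\exp(O(M\log(M/\e)))$ inputs of size at most $M$ can be so separated. Hence $M\log(M/\e)$ is at least of order $1/\e$. We do not determine the best exponent $q$. The one produced by our proof is large, and the trajectories make large excursions.
\end{remark}

Open-loop inputs act on the initial states of a linear system by translations only. For this reason, the steering of covariances, densities and flow maps relies on time-varying feedback, cf. \cite{abdelgalil,brockett,raginsky}. Our last theorem shows that, at the terminal time, one static feedback can approximately replace all Lipschitz laws of this kind. Its construction follows the idea of Birkhoff's universal functions \cite{birkhoff}.

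\begin{theorem}\label{thm:emulation}
For all $n,m$ and $\delta>0$ there is a smooth fractional feedback $k\colon\R^n\to\R^m$ with $|k(x)|\leq\delta|x|$ and the following property. Let $C=I$ and let the pairs $(A(\theta),B(\theta))$ be reachable and pairwise distinct. Let $T>0$, and let $v\colon[0,T]\times\p\times\R^n\to\R^m$ be continuous and uniformly Lipschitz in its last argument. Denote by $\Psi_\theta(t,x)$ the flow of $\dot x=A(\theta)x+B(\theta)v(t,\theta,x)$ from time zero. Then for all $\rho,\e>0$ there is a piecewise constant input $u$ such that
\begin{align*}
|\varphi(T,x,u)(\theta)-\Psi_\theta(T,x)|<\e\qquad\text{for all }\theta\in\p\text{ and }|x|\leq\rho .
\end{align*}
\end{theorem}

\begin{proof}
{\it Step 1: The feedback.}
Let $k^0$ be of the form \eqref{eq:explicit}, with exponents in $(\frac12,1)$ and $|k^0(x)|\leq\frac\delta2|x|$. Let $(E_l)$ be a sequence in which each function
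\begin{align*}
x\mapsto\pm e^{\omega\cdot x}\ee_j,\qquad\omega\in\N_0^n\setminus\{0\},\quad 1\leq j\leq m,
\end{align*}
occurs infinitely often. Let $\chi_l$ be smooth, compactly supported and equal to $1$ for $|x|\leq l$. Define
\begin{align*}
k(x):=k^0(x)+\sum_l(\chi_lE_l)(x-y_l),\qquad y_l:=t_l\,(1,\dots,1)^\top .
\end{align*}
Choose $t_l\to\infty$ so fast that the supports of the summands are disjoint and locally finite, and that the sum is bounded by $\frac\delta2\min\{|x|,|x|^{1/2}\}$. Then $k$ is a smooth fractional feedback with $\gamma=\frac12$ and $|k(x)|\leq\delta|x|$. The derivative of $k^0$ at $y_l+x$ tends to zero locally uniformly in $x$. Hence each function $\pm e^{\omega\cdot x}\ee_j$ is the locally uniform limit of a subsequence of $k(y_l+x)-k^0(y_l)$.

\medskip
{\it Step 2: Translates of the drift.}
Call a field \emph{available} if it has the form $V_\theta(x+\xi(\theta))+\xi'(\theta)$ with $\xi,\xi'\in C_n(\p)$. For a positive $g\in C(\p)$ take
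\begin{align*}
\xi=y_l+|\omega|^{-2}(\log g)\,\omega,\qquad\xi'=-A\xi-Bk^0(y_l).
\end{align*}
By Step~1, the fields $Ax\pm b_j\,g\,e^{\omega\cdot x}$ are locally uniform limits of available fields. Their convex combinations are the fields $Ax+B\tilde v$, where the components of $\tilde v$ are arbitrary elements of the linear span of the functions $g(\theta)e^{\omega\cdot x}$. This span is an algebra that separates points and vanishes nowhere. By the Stone--Weierstrass theorem, for each fixed $t$ the field $Ax+Bv(t,\theta,x)$ is therefore a locally uniform limit of convex combinations of available fields.

\medskip
{\it Step 3: An Euler scheme.}
Let $Y=\sum_i\lambda_iY_i$ be a convex combination with $\lambda_i>0$, where $Y_i$ is available with data $\xi_i,\xi_i'$. Let $h>0$ be small and $N=h^{-2}$. For each $i$ in turn, fill a time interval of length $\lambda_ih$ with an $N$-shift by $\xi_i$, then the zero input, and then an $N$-shift by $-\xi_i+\lambda_ih\xi_i'$. These shifts exist by \eqref{eq:allshifts}, and each lasts at most $h^2$. Since the drift is locally Lipschitz, the resulting input of length $h$ maps $x$ to
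\begin{align*}
x+hY(\theta,x)+O(h^2),
\end{align*}
uniformly for $\theta\in\p$ and bounded $x$.

Let $\Omega$ be a closed ball containing the $1$-neighbourhood of all points $\Psi_\theta(t,x)$ with $|x|\leq\rho$, and let $\e'>0$. By Step~2 and uniform continuity, $[0,T]$ splits into finitely many equal intervals, on each of which $Ax+Bv(t,\theta,x)$ is within $\e'$ of one fixed $Y$ on $\p\times\Omega$. Subdivide these intervals into steps of length $h$ and use the inputs just constructed. In $\Omega$, each step differs from the exact flow by at most $\e'h+o(h)$. By the discrete Gronwall inequality, as long as the iterates stay in $\Omega$, the accumulated error is at most $\Lambda(\e'+o(1))$. Here $\Lambda$ depends only on $T$ and on the Lipschitz constant of $Ax+Bv$. If first $\e'$ and then $h$ are chosen small, this bound is less than $\min\{1,\e\}$. So the iterates do stay in $\Omega$, and the claim follows.
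\end{proof}

\section{Harmonic oscillators with fractional position feedback}\label{sec:osci}

Consider oscillators whose stiffness, damping and input gain all depend on the parameter,
\begin{align}\label{eq:osci}
\tfrac{\partial^2}{\partial t^2}y+a_1(\theta)\tfrac{\partial}{\partial t}y+a_0(\theta)y=g(\theta)\big(k(y)+u(t)\big),
\end{align}
where $a_0,a_1,g\in C(\p)$. The state consists of position and velocity, but only the position is fed back.

\begin{proposition}\label{prop:osci}
Let $k$ be a fractional feedback, for instance $k(y)=\kappa y(1+y^2)^{-1/4}$ or $k(y)=\kappa[y]^{3/2}$ with $\kappa\neq0$. Then \eqref{eq:osci} is uniformly ensemble controllable in every time $T>0$ if and only if $g$ has no zeros and $\theta\mapsto(a_0,a_1,g)(\theta)$ is injective. In this case, for fixed $T$ and for initial and terminal states that are H\"older functions of $(a_0,a_1,g)$, accuracy $\e$ is attained by inputs of size polynomial in $1/\e$.
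\end{proposition}

\begin{proof}
The first order form is
\begin{align*}
A=\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix},\qquad B=\begin{pmatrix}0\\g\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.
\end{align*}
It is always observable, and it is reachable exactly where $g\neq0$. Moreover,
\begin{align*}
H=\big(0,\ g,\ -a_1g,\ (a_1^2-a_0)g\big).
\end{align*}
If $g$ has no zeros, then $H$ and $(a_0,a_1,g)$ are Lipschitz functions of each other. Now apply Theorem~\ref{thm:output}.
\end{proof}

The family in \cite[Section~5]{schoenlein} has $\p=[-\theta^*,\theta^*]$, $a_1=0$ and $a_0(\theta)=\theta^2$. There a large linear gain is shown to work if $g$ has no zeros and a continuous positive derivative. Under fractional feedback of any strength, the exact condition is that $g$ has no zeros and $g(\theta)\neq g(-\theta)$ for $\theta\neq0$.

To see the difference, take $\theta^*=1$ and $g(\theta)=2+\theta^3$. Under a linear feedback $k(y)=\kappa y$, the quotient $y/g$ of the solution from zero depends on $\theta$ only through $\kappa g(\theta)-\theta^2$. For every real $\kappa$ this function has a strict local maximum at $\theta=0$, so it is not injective. Hence no real constant position gain gives uniform ensemble reachability. By Proposition~\ref{prop:osci}, every fractional feedback gives uniform ensemble controllability in every time. Since $|\theta-\theta'|^3\leq4|g(\theta)-g(\theta')|$, the polynomial bound applies to all initial and terminal states that are Lipschitz in $\theta$.

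\end{document}
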